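# Supermodular correspondences and hidden lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex-valued multi-output technology has supermodular revenue at all output prices exactly when it is an upper supermodular correspondence. A standard source of such technologies is Topkis's theorem: output is a supermodular function of the inputs and of hidden choices drawn from a lattice. We ask whether there are any others, allowing arbitrary hidden lattices, mixing and free disposal. For inputs in a finite distributive lattice and compact convex output sets, we determine exactly the input lattices and numbers of outputs for which a hidden lattice always exists. It can fail to exist with two inputs and two outputs. With $d$ non-negative outputs, a hidden-lattice model can always match revenue within a factor of $d$, and no smaller factor works in general. Whether an exact match exists is undecidable for polyhedral technologies, both with two outputs and arbitrarily many binary inputs, and with two binary inputs and arbitrarily many outputs. The question becomes decidable if the hidden lattice must be distributive.

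**Keywords:** supermodular correspondences, multi-output production, complementarity, modular lattices, undecidability

**JEL Classification:** C61, C65, D21, D24

## 1 Introduction

Take a firm with three indivisible factors and three products. With fewer than two factors it produces nothing. With every factor but the $i$-th, it produces one unit of good $i$. With all three, it can produce one unit each of any two goods, or a mixture of such plans. Whatever the output prices, its maximal revenue is a supermodular function of the factors, so the factors are complements. In the language of Dziewulski and Quah (2017), henceforth DQ, its output correspondence is *upper supermodular*.

There is an older explanation for complementarity of this kind. Suppose that a firm with inputs $x$ makes some internal choice $t$, that the feasible pairs $(x,t)$ form a lattice, and that each output is a supermodular function of $(x,t)$. Then revenue is supermodular at all prices, by a theorem of Topkis (1978). DQ record this construction as their Example 5 and use it to verify their Examples A and C. Now $t$ is not observed, and a modeller is free to invent it. Does *every* upper supermodular technology arise in this way, for a suitable lattice of hidden choices? If so, the theory of supermodular correspondences would be Topkis's theorem after a change of variables.

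For our firm, no choice of lattice will work. Let $z_i$ be a plan that produces good $i$ without factor $i$. Joining $z_1$ with $z_2$ cannot lose the unit of good 1, because their meet uses one factor and produces nothing. Joining the result with $z_3$ cannot lose it either, because the meet now uses the same factors as $z_3$, and these cannot make good 1. By symmetry, the plan $z_1\vee z_2\vee z_3$ produces all three goods, which is infeasible. Upper supermodularity combines plans two at a time. A lattice also requires that the result not depend on the order in which they are combined.

**Our results.** We take the inputs to lie in a finite distributive lattice $X$, and the output sets to be compact and convex subsets of $\mathbb R^d$. We call a technology *representable* if some hidden-lattice model reproduces its revenue at all prices.

In Section 3 we show that every upper supermodular correspondence on $X$ is representable in just three cases: $d=1$; $X$ is a chain; or $d=2$ and no element of $X$ is incomparable with two others. We also give an inequality on revenues that follows from Topkis's hypothesis but not from his conclusion.

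Section 4 measures the gap. When outputs are non-negative, one can always match revenue within a factor of $d$ by ignoring all trade-offs between the outputs. With $2d$ or more binary inputs, no model does better in the worst case.

Section 5 contains our main result. Although upper supermodularity of a polyhedral correspondence can be checked by linear programming, *no algorithm decides whether it is representable*. This holds with two outputs if the number of inputs is unrestricted, and with two binary inputs if the number of outputs is unrestricted. Representability by a distributive lattice is decidable. It follows that some polyhedral technologies are representable only by infinite, non-distributive lattices.

Earlier work characterises when optimisation preserves supermodularity. Besides DQ, see Dziewulski and Quah (2024), Chen, Long, and Qi (2021), and Long, Qi, and Zhang (2024). These papers go beyond the requirement that a *given* formulation satisfy Topkis's hypotheses, whereas our concern is whether *any* formulation does. The closest impossibility result we know is due to Živný, Cohen, and Jeavons (2009). They show that some submodular functions of four binary variables cannot be obtained by minimising a quadratic submodular function over hidden binary variables. We restrict neither the hidden lattice nor the form of the objective, and the obstruction comes from having to use one model at all prices. Section 5 draws on the word problems for modular lattices and division rings (Hutchinson, 1973; Lipshitz, 1974; Macintyre, 1973). For related undecidability results see Herrmann, Tsukamoto, and Ziegler (2016) and Kühne, Pendavingh, and Yashfe (2023).

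## 2 Basic concepts

Throughout, $X$ is a finite distributive lattice; equivalently, it is isomorphic to a finite sublattice of a Euclidean space. A correspondence $\Gamma:X\to\mathbb R^d$ has non-empty, compact and convex values. We write
$$\Gamma^\downarrow(x):=\Gamma(x)-\mathbb R^d_+,\qquad R(x,q):=\max\{q\cdot y:y\in\Gamma(x)\}\quad\text{for }q\in\mathbb R^d_+ .$$
The *revenue function* $R$ and the sets $\Gamma^\downarrow(x)$ determine each other.

The correspondence is *upper supermodular* if, for any $y\in\Gamma(x)$ and $y'\in\Gamma(x')$, some element of $\Gamma(x\wedge x')+\Gamma(x\vee x')$ is at least $y+y'$. By the Main Theorem and Proposition 1 of DQ, this holds if and only if $R(\cdot,q)$ is supermodular for every $q\ge0$. A vector-valued function is supermodular if each coordinate is. A function is *modular* if it is both supermodular and submodular.

### 2.1 Representations

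A *representation* of $\Gamma$ consists of a lattice $Z$, a surjective lattice homomorphism $\pi:Z\to X$, and a supermodular function $f:Z\to\mathbb R^d$, such that
$$R(x,q)=\sup\{q\cdot f(z):\pi(z)=x\}\qquad\text{for all }x\in X,\ q\ge0. \tag{1}$$
We think of $z$ as a plan and say that it lies *over* the input bundle $\pi(z)$. This is the setting of DQ's Example 5: a sublattice of $X\times T$ projects homomorphically to $X$, and the graph of $\pi$ is such a sublattice. By Topkis's theorem, a representable correspondence is upper supermodular.

A representation is *distributive* or *finite* if $Z$ is. It is *exact* if $f(\pi^{-1}(x))=\Gamma^\downarrow(x)$ for all $x$. Condition (1) is deliberately weak, but the following lemma, proved in the Appendix, shows that exactness costs nothing.

**Lemma 1.** *Suppose that $\Gamma_1,\Gamma_2,\dots$ are representable and that their revenue functions converge to that of $\Gamma$, uniformly on the unit simplex. Then $\Gamma$ has an exact representation, which is distributive if those of the $\Gamma_k$ are. In particular, every representable correspondence has an exact representation.*

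### 2.2 Examples of representable correspondences

The following constructions all preserve distributivity.

**Example 1 (sums).** If $(Z,\pi,f)$ and $(Z',\pi',f')$ represent $\Gamma$ and $\Gamma'$, then $f+f'$ represents $\Gamma+\Gamma'$ on the lattice $\{(z,z'):\pi(z)=\pi'(z')\}$. Positive multiples of $\Gamma$ are also representable.

**Example 2 (change of inputs).** If $h:X'\to X$ is a homomorphism, then $f$ represents $\Gamma\circ h$ on $\{(x',z):h(x')=\pi(z)\}$. In particular, representability passes to sublattices. Any interval $[a,b]$ of $X$ is a retract, through the homomorphism $h(x)=(x\vee a)\wedge b$. Hence a correspondence $\Gamma$ on $[a,b]$ is representable, or upper supermodular, if and only if $\Gamma\circ h$ is.

**Example 3 (reversal and enlargement).** Reversing the orders of $X$ and $Z$ turns a representation into one over the reversed lattice. Representability also survives enlarging $\Gamma^\downarrow$ at the least or greatest element of $X$. Indeed, we may add the new outputs as a chain of plans below, or above, all of $Z$. The new plans are comparable with every plan, so supermodularity is unaffected.

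**Example 4.** Let $X=\{0,1\}^2$, with elements written $00,10,01,11$, and define the lattice
$$N:=\{(x_1,x_2,a,b)\in\{0,1\}^4:\ b\le x_1,\ \ x_2\le a,\ \ b\le a\}.$$
For any $y,y'\in\mathbb R^d$, the modular function $(a-x_2)y+by'$ on $N$ represents
$$\Gamma(00)=[0,y],\quad \Gamma(11)=[0,y'],\quad\Gamma(10)=\operatorname{conv}\{0,y,y+y'\},\quad\Gamma(01)=\{0\},$$
where $[0,y]$ denotes a line segment.

## 3 Domains on which a representation always exists

**Theorem 1.** *Every upper supermodular correspondence $\Gamma:X\to\mathbb R^d$ is representable if and only if one of the following holds:*

(i) *$d=1$;*

(ii) *$X$ is a chain;*

(iii) *$d=2$ and each element of $X$ is incomparable with at most one other.*

*In these cases the representation can be taken to be distributive.*

Necessity rests on three examples. The first generalises the firm in the Introduction. We write $e_j$ for the $j$-th unit vector.

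**Example A.** Let $X=\{0,1\}^n$ with $2\le n\le 2d$. Assign a good $j(i)$ to each factor $i$, using no good more than twice. Let $x^i$ be the bundle that lacks only factor $i$. Set $\Gamma(x^i)=\{e_{j(i)}\}$, set $\Gamma(x)=\{0\}$ if two or more factors are missing, and let
$$\Gamma(1,\dots,1)=\operatorname{conv}\{e_{j(i)}+e_{j(i')}:i\ne i'\}.$$
Any bundle incomparable with $x^i$ joins it to $(1,\dots,1)$, and all outputs are non-negative. Hence $\Gamma$ is upper supermodular.

Suppose that $\Gamma'$ is representable and that its revenue satisfies $R\le R'\le cR$. We claim that
$$c\ge n/2. \tag{2}$$
Take an exact representation of $\Gamma'$, and plans $z_i$ over $x^i$ with $f(z_i)=e_{j(i)}$. Fix a good $j$ and number the factors so that those assigned to $j$ come first. With $t_k:=z_1\vee\dots\vee z_k$, supermodularity gives
$$f_j(t_k)\ge f_j(t_{k-1})+f_j(z_k)-f_j(t_{k-1}\wedge z_k).$$
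For $k=2$ the meet lacks two factors. For $k\ge3$ it lies over $x^k$, and $j(k)\neq j$. In both cases $f_j(t_{k-1}\wedge z_k)\le0$, because $R'\le cR$.

So $f_j(t_n)$ is at least the number of factors assigned to $j$. The plan $t_n$ does not depend on the numbering, and so its total output is at least $n$. That total is also at most $2c$, which proves (2). In particular, $\Gamma$ is not representable when $n=3$ and $d=2$.

**Example B.** Let $X=\{0,1\}\times\{0,1,2\}$ and $d=2$. Write prices as $(1-s/5,\,s/5)$ with $s\in[0,5]$. Any convex piecewise linear function of $s$ is the revenue of a polygon, so we may define $\Gamma$ by the following revenues.

| | $x_2=0$ | $x_2=1$ | $x_2=2$ |
|---|---|---|---|
| $x_1=0$ | $(s-1)_++2(s-4)_+$ | $(s-1)_+$ | $0$ |
| $x_1=1$ | $4(s-3)_+$ | $2(s-2)_+$ | $(s-3)_+$ |

The second differences on the two unit squares are
$$2(s-2)_++2(s-4)_+-4(s-3)_+\quad\text{and}\quad(s-1)_++(s-3)_+-2(s-2)_+ .$$
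Both are non-negative, so $\Gamma$ is upper supermodular. The first vanishes outside $(2,4)$ and the second outside $(1,3)$.

Suppose there is an exact representation. Call a plan *optimal* at $s$ if it attains the revenue of its bundle. We use two rules.

* If two plans are optimal at $s$, and the supermodular inequality for the revenues of their bundles is an equality at $s$, then their join is optimal at $s$. The equality is automatic for comparable bundles.
* A plan that is optimal on a non-degenerate interval is optimal on any larger interval where the revenue of its bundle is affine.

Choose $z_1,z_2$ over $(1,0)$, optimal on $[0,3]$ and $[3,5]$ respectively. Choose $z_3$ over $(0,1)$, optimal on $[1,5]$, and $z_4$ over $(0,2)$, optimal everywhere. The rules give, in turn:

| plan | optimal on | hence on |
|---|---|---|
| $z_1\vee z_3$ | $[1,2]$ | $[0,2]$ |
| $z_2\vee z_3$ | $[4,5]$ | $[2,5]$ |
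| $z_1\vee(z_2\vee z_3)$ | $[2,3]$ | $[2,5]$ |
| $(z_1\vee z_3)\vee z_4$ | $[0,1]$ | $[0,3]$ |
| $(z_1\vee z_2\vee z_3)\vee z_4$ | $[3,5]$ | |
| $(z_1\vee z_3\vee z_4)\vee(z_2\vee z_3)$ | $[2,3]$ | |

The last two rows describe the same plan. Its revenue is affine in $s$, yet equals $(s-3)_+$ on $[2,5]$. Hence $\Gamma$ is not representable.

**Remark.** Indivisibilities and negative outputs are not the cause. Extend Example B to $[0,1]\times[0,2]$ by bilinear interpolation on each unit square, which keeps revenue supermodular. Then add
$$g(x)=M\big(2+10x_1+10x_2-x_1^2-x_2^2-|x_2-1|\big)$$
to both outputs. For large $M$, outputs are positive and revenue is increasing and concave in $x$ at all prices. With free disposal this is a convex technology with complementary factors. It has no representation, since restricting one to the integer points and subtracting the modular function $g$ would represent Example B.

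The third example uses a restriction on revenues that may be of independent interest.

**Proposition 1.** *If $\Gamma$ is representable, then for all $x,x'\in X$ and $p,p',q,q'\in\mathbb R^d_+$,*
$$\begin{aligned}&R(x,p+p'+q)+R(x,p+p'+q')+R(x',p+p'+q+q')\\&\quad\le R(x,p)+R(x,p')+R(x\vee x',p+p')+R(x\vee x',q)+R(x\vee x',q')\\&\qquad+R(x\wedge x',p'+q)+R(x\wedge x',p+q').\end{aligned}\tag{3}$$

*Proof.* Take $z,z'$ over $x$ and $w$ over $x'$. Write down the supermodular inequalities for the pairs
$$(z,\,z'\vee w),\qquad(z',\,z\vee w),\qquad(z,w),\qquad(z',w).$$
Weight them by $p$, $p'$, $p'+q$ and $p+q'$ respectively, and add. After cancellation, the smaller side is
$$(p+p'+q)\cdot f(z)+(p+p'+q')\cdot f(z')+(p+p'+q+q')\cdot f(w).$$
The first two pairs have the same join, which therefore receives weight $p+p'$, and their meets lie over $x$. The plans $z\vee w$ and $z'\vee w$ are left with weights $q$ and $q'$. So the larger side is at most the right side of (3). Take the supremum over $z,z',w$. □

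**Example C.** Let $X=\{0,1\}^2$ and $d=3$. Let $y=(1,0,-1)$ and $y'=(0,1,-1)$, and define
$$\Gamma(00)=[0,y],\quad\Gamma(11)=[0,y'],\quad\Gamma(10)=[0,y+y'],\quad\Gamma(01)=\{0\}.$$
This is clearly upper supermodular. Take $x=10$, $x'=01$ and
$$p=(0,2,1),\quad p'=(2,0,1),\quad q=(0,1,1),\quad q'=(1,0,0).$$
The left side of (3) is $1$ and the right side is $0$. Hence neither $\Gamma$ nor any correspondence sufficiently close to it is representable.

*Proof of Theorem 1.* By Birkhoff's theorem, $X$ is the lattice of down-sets of a finite poset $P$. For each order-convex $Q\subseteq P$, the down-sets of $Q$ form a lattice isomorphic to an interval of $X$. In particular, if $X$ is not a chain, it has an interval $\{0,1\}^2$.

Suppose that some $a\in P$ is incomparable with two other elements $b,c$. If these are incomparable, $X$ has an interval $\{0,1\}^3$. If $b<c$, take $b'\le c$ covering $b$. Then $a$ is incomparable with $b'$, the set $\{a,b,b'\}$ is order-convex, and $X$ has an interval $\{0,1\}\times\{0,1,2\}$. In either case some element of $X$ is incomparable with two others.

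If there is no such $a$, then $P$ is a linearly ordered sequence of antichains of size one or two. So $X$ is a *stack* of two-element chains and squares, with the top of each block being the bottom of the next. Thus the condition on $X$ in (iii) says precisely that $X$ is a stack.

Necessity now follows from Examples A, B and C. We extend them from an interval to $X$ by Example 2, adding zero outputs if needed.

For sufficiency, take $Z=X$ and $f=R(\cdot,1)$ in case (i). In case (ii), let $Z$ be the graph of $\Gamma$, with any linear order refining that of $X$. In case (iii) it suffices to represent each block, since we may then place the representing lattices one above another. This leaves $X=\{0,1\}^2$ and $d=2$, which we treat in the Appendix. □

## 4 Approximate representations

Suppose that $\Gamma$ takes values in $\mathbb R^d_+$. We say that $\Gamma$ is *representable within a factor $c$* if some representable correspondence has a revenue function $R'$ with $R\le R'\le cR$.

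**Theorem 2.** *Every upper supermodular $\Gamma:X\to\mathbb R^d_+$ is representable within a factor $d$. If $X=\{0,1\}^n$ with $n\ge2d$, there is an upper supermodular $\Gamma:X\to\mathbb R^d_+$, with $\Gamma^\downarrow$ increasing in $x$, for which no smaller factor suffices.*

*Proof.* Let $f_j(x):=R(x,e_j)$, the most of good $j$ that can be produced from $x$. The function $f$ is supermodular on $X$, and
$$R(x,q)\le q\cdot f(x)=\sum_jR(x,q_je_j)\le d\,R(x,q),$$
where the last step uses the non-negativity of outputs. For the second claim, use Example A with $n=2d$ and apply (2). Any further inputs can be ignored, by Example 2. □

The approximating model lets the firm produce the maximal amount of every good at once. So, in the worst case, hidden choices are of no help in capturing the trade-offs between goods.

## 5 Recognising representable correspondences

Call $\Gamma$ *polyhedral* if its values are polytopes with rational vertices. It is then a finite object, and its upper supermodularity can be checked by solving one linear program for each pair of vertices.

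**Theorem 3.** *No algorithm decides whether a given polyhedral, upper supermodular correspondence is representable. This holds under either of the following restrictions:*

(i) *$d=2$ and $X=\{0,1\}^n$, with $n$ part of the input;*

(ii) *$X$ is any fixed finite distributive lattice other than a chain, with $d$ part of the input.*

By Theorem 1, neither restriction can be tightened to $d=1$ or to a chain.

The idea is as follows. Where two outputs are exchanged one for one, both must be modular functions of the hidden plan. A modular function behaves like the dimension of a subspace, and a technology can be designed to force the plans into a prescribed configuration of subspaces. Such configurations can encode group theory.

Recall that a lattice is *modular* if $z\le z'$ implies $z\vee(w\wedge z')=(z\vee w)\wedge z'$. The next lemma adapts the classical fact that a lattice carrying a strictly increasing modular function is modular. We cannot assume monotonicity.

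**Lemma 2.** *Let $\rho$ be a real-valued modular function on a lattice $L$. Write $z\equiv z'$ if $\rho$ is constant on the interval $[z\wedge z',z\vee z']$. Then $\equiv$ is a lattice congruence and the quotient is a modular lattice.*

Let $G=F\times F$, where $F$ is the free group on two generators. By a theorem of Mihailova (1958), $G$ has a finitely generated subgroup $H$ such that no algorithm decides whether a given word $\omega$ represents an element of $H$. We fix such an $H$. The following is a variant of the results of Hutchinson, Lipshitz and Macintyre cited above. We prove it, together with Lemma 2, in the Appendix.

**Lemma 3.** *There is a division ring $D$ with the following property. From a word $\omega$ one can compute a finite set $V$ of variables, two variables $u,u'\in V$, and a finite list of conditions, each of the form*
$$v\le v'\vee v''\qquad\text{or}\qquad v'\wedge v''\le v\qquad(v,v',v''\in V),$$
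*such that:*

(i) *if $\omega\in H$, then $u=u'$ in every solution in a modular lattice;*

(ii) *if $\omega\notin H$, there is a solution $\sigma$ in the lattice $\mathcal M$ of subspaces of $D^6$ with $\dim\sigma(u)=1$ and $\dim\sigma(u')=2$.*

*Proof of Theorem 3(i).* Given $\omega$, we compute a finite list of upper supermodular correspondences, and show that one of them is representable if and only if $\omega\notin H$. An algorithm for representability would then decide membership in $H$.

*The list.* Introduce one binary input $x_J$ for each subset $J\subseteq V$. For $v\in V$, let $\chi^v$ be the bundle with $\chi^v_J=1$ exactly when $v\in J$. To each condition in Lemma 3 we attach a set $C$ of bundles:
$$\begin{aligned}v\le v'\vee v'':&\qquad C=\{x:\ x_{\{v'\}}=x_{\{v''\}}=1,\ \ x_{V\setminus\{v,v',v''\}}=0\};\\ v'\wedge v''\le v:&\qquad C=\{x:\ x_{V\setminus\{v'\}}=x_{V\setminus\{v''\}}=0,\ \ x_{\{v,v',v''\}}=1\}.\end{aligned}$$
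Consider the correspondences $\Gamma$ for which each $\Gamma(x)$ is the convex hull of a non-empty set of points
$$(k-m,\,-k-m),\qquad k\in\{0,\dots,6\},\quad m\in\{0,\dots,6\cdot2^{|V|}\}.$$
There are finitely many of them. Write $I(x):=\{k\in\mathbb R:(k,-k)\in\Gamma(x)\}$. We put $\Gamma$ on the list if it passes three tests, all of them decidable:

(a) $\Gamma$ is upper supermodular;

(b) $I(\chi^v)\neq\emptyset$ for all $v$, with $1\in I(\chi^u)$ and $2\in I(\chi^{u'})$;

(c) for each of the sets $C$, the union $\bigcup_{x\in C}I(x)$ has at most one element.

*Suppose that $\omega\notin H$.* Take the solution $\sigma$ from Lemma 3(ii). Let $A_J:=\bigcap_{v\in J}\sigma(v)$ and $B_J:=\sum_{v\notin J}\sigma(v)$, with the usual conventions for empty families. On the lattice $Z=X\times\mathcal M$ define
$$m(x,U):=\sum_{J\subseteq V}\Big[x_J\dim\frac{A_J}{A_J\cap U}+(1-x_J)\dim\frac{U+B_J}{B_J}\Big].$$
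As functions of $U$, the first dimension is submodular and decreasing, and the second is submodular and increasing. Hence each bracket is submodular in $(x_J,U)$. Since dimension is modular, the function
$$f(x,U):=\big(\dim U-m(x,U),\ -\dim U-m(x,U)\big)$$
is supermodular. It represents $\Gamma(x):=\operatorname{conv}f(x,\mathcal M)$, which has the required form and satisfies (a).

Here $I(x)$ is the convex hull of $\{\dim U:m(x,U)=0\}$. Moreover, $m(x,U)=0$ exactly when $A_J\subseteq U$ for all $J$ with $x_J=1$, and $U\subseteq B_J$ for all $J$ with $x_J=0$. In particular $m(\chi^v,\sigma(v))=0$, which gives (b).

To check (c), let $x\in C$ and $m(x,U)=0$. For a condition of the first kind,
$$\sigma(v')+\sigma(v'')\subseteq U\subseteq\sigma(v)+\sigma(v')+\sigma(v''),$$
and the two ends coincide because $\sigma$ is a solution. For the second kind we obtain $U=\sigma(v')\cap\sigma(v'')$ in the same way. So $\Gamma$ is on the list.

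*Suppose that some $\Gamma$ on the list is representable.* Take an exact representation. The function $f_1+f_2$ is supermodular and non-positive, so its zero set $L$ is a sublattice. On $L$, both $\rho:=f_1$ and $-\rho=f_2$ are supermodular, so $\rho$ is modular. Furthermore, $\rho(z)\in I(\pi(z))$ for all $z\in L$.

By (b) and exactness, we can choose $z_v\in L$ over $\chi^v$ for each $v$, with $\rho(z_u)=1$ and $\rho(z_{u'})=2$. Consider a condition $v\le v'\vee v''$. Every element of $L$ in the interval
$$[\,z_{v'}\vee z_{v''},\ z_v\vee z_{v'}\vee z_{v''}\,]$$
lies over a bundle in the corresponding set $C$. By (c), $\rho$ is constant on this interval, so its endpoints are identified in the quotient of Lemma 2. The condition therefore holds in that quotient. For a condition of the second kind, use the interval $[z_v\wedge z_{v'}\wedge z_{v''},\ z_{v'}\wedge z_{v''}]$.

The classes of the $z_v$ thus form a solution in a modular lattice. Since $\rho(z_u)\ne\rho(z_{u'})$, we have $z_u\not\equiv z_{u'}$. By Lemma 3(i), $\omega\notin H$. □

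Part (ii) follows from the next result, which says that any number of binary inputs can be traded for outputs. Its proof, in the Appendix, uses the lattice $N$ of Example 4.

**Proposition 2.** *From a polyhedral, upper supermodular $\Gamma:\{0,1\}^n\to\mathbb R^d$ one can compute a polyhedral, upper supermodular $\Gamma^*:\{0,1\}^2\to\mathbb R^{d+2n+1}$ that is representable if and only if $\Gamma$ is.*

*Proof of Theorem 3(ii).* Part (i) and Proposition 2 settle the case $X=\{0,1\}^2$. Any other $X$ that is not a chain has an interval of this form, so Example 2 applies. □

In applications the hidden choices are usually real variables, and $Z$ is then distributive. This restriction changes the answer.

**Proposition 3.** (i) *A polyhedral correspondence with a distributive representation has a finite distributive one, and it is decidable whether one exists.*

(ii) *Some polyhedral correspondence with two outputs is representable, but has neither a finite nor a distributive representation.*

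*Proof.* For a given finite $Z$ and $\pi$, we can decide whether a suitable $f$ exists. It must be supermodular, satisfy $f(z)\in\Gamma^\downarrow(\pi(z))$, and attain each extreme point of each $\Gamma^\downarrow(x)$ at some plan over $x$. This is a finite disjunction of linear programs.

For (i), take an exact distributive representation and choose one plan for each vertex of each $\Gamma(x)$, say $k$ plans in all. They generate a distributive lattice with at most $2^{2^k}$ elements, which still represents $\Gamma$. It remains to test the finitely many candidates of that size.

For (ii), suppose that every representable polyhedral correspondence with two outputs had a finite representation. By searching through all finite lattices, for each member of the list above, we could enumerate the words outside $H$. The words in $H$ can also be enumerated, so membership would be decidable. Hence some such correspondence has no finite representation, and by (i) it has no distributive one. □

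We do not know whether representability remains undecidable when the numbers of inputs and of outputs are both fixed and only the number of input levels grows.

## Appendix

**Proof of Lemma 1.** Let $(Z^k,\pi^k,f^k)$ represent $\Gamma_k$. We first add mixing and disposal. Replace $Z^k$ by the set of pairs $(\zeta,w)$, where $w\in\mathbb R^d_+$ and $\zeta:[0,1)\to Z^k$ is a step function whose values lie over a single bundle. Use pointwise lattice operations and the output $\int f^k(\zeta)-w$. This is again a representation. Its outputs over $x$ form a convex, downward comprehensive set, which by (1) is dense in $\Gamma_k^\downarrow(x)$.

Let $Z$ consist of the sequences $(z_k)$, with $z_k\in Z^k$, whose terms all lie over one bundle and for which $f^k(z_k)$ is bounded. The functions $f^k$ are uniformly bounded above. Supermodularity then bounds the outputs of termwise joins and meets from below, so $Z$ is a lattice.

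Let $f((z_k))$ be the limit of $f^k(z_k)$ along a fixed free ultrafilter. Then $f$ is supermodular, and $q\cdot f(z)\le R(\pi(z),q)$ for all $q\ge0$, so $f(z)\in\Gamma^\downarrow(\pi(z))$. Conversely, let $y\in\Gamma^\downarrow(x)$. Uniform convergence gives $y-\varepsilon_k(1,\dots,1)\in\Gamma_k^\downarrow(x)$ for some $\varepsilon_k\to0$. By density, $y=f(z)$ for some $z$ over $x$. Both steps preserve distributivity. □

**Continuation of the proof of Theorem 1.** Let $X=\{0,1\}^2$ and $d=2$. Write $r_x(s):=R(x,(1-s,s))$ for $s\in[0,1]$. These functions are convex, and upper supermodularity says that
$$\Delta:=r_{00}+r_{11}-r_{10}-r_{01}\ge0 .$$
Linear interpolation on a common grid preserves both properties. By Lemma 1, we may therefore assume that each $r_x$ is piecewise linear. We decompose $\Gamma$ much as one decomposes an increase in risk into mean-preserving spreads (Rothschild and Stiglitz, 1970).

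Take $0\le u\le v\le w\le1$ and $\lambda\in[0,1]$ with $\lambda u+(1-\lambda)w=v$. An *elementary piece* has revenue $(s-v)_+$ at $10$ and zero at $01$. Each of the two functions $\lambda(s-u)_+$ and $(1-\lambda)(s-w)_+$ is allocated to either $00$ or $11$, and the revenue at each of these corners is the sum of what it receives.

Every elementary piece is representable. Suppose first that $00$ receives $(1-\lambda)(s-w)_+$ and $11$ receives $\lambda(s-u)_+$. Use Example 4, with vectors $y$ and $y'$ whose revenues are $(1-\lambda)(s-w)$ and $\lambda(s-u)$. The revenue at $10$ is
$$\max\{0,\ (1-\lambda)(s-w),\ s-v\}=(s-v)_+,$$
as required. If $00$ receives both functions, use Example 4 with $y'=0$ and a vector $y$ whose revenue is $s-v$, and then enlarge at $00$. The other two allocations follow by reversal.

Now suppose that $r_{10}$ has a kink at $v\in(0,1)$; the case of $r_{01}$ is symmetric. Let $u$ be the largest kink of $r_{00}+r_{11}$ that is at most $v$, or $0$ if there is none. Let $w$ be the smallest kink that is at least $v$, or $1$ if there is none. Either $u<v<w$, or $u=v=w$, in which case we take $\lambda=1$.

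Form an elementary piece, allocating each function to a corner whose revenue has a kink at the relevant point. If that point is $0$ or $1$, the function is affine and may go to either corner. Subtract the largest multiple of this piece that leaves all four revenues convex. At least one kink disappears and none is created.

The subtraction leaves $\Delta$ unchanged outside $(u,w)$. On $[u,w]$ the new $r_{00}+r_{11}$ is affine, so the new $\Delta$ is concave there, with non-negative values at the endpoints. Hence $\Delta\ge0$ still holds.

After finitely many steps, $r_{10}$ and $r_{01}$ are affine, and are thus the revenues of single points. By upper supermodularity, we can choose points at $00$ and $11$ that complete them to a supermodular function on $X$. The remainder is an enlargement of this function, so it is representable by Example 3. Adding back the pieces, by Example 1, gives a distributive representation of $\Gamma$. □

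**Proof of Lemma 2.** Call an interval *null* if $\rho$ is constant on it. By the Grätzer–Schmidt criterion (Grätzer, 1998, Lemma I.3.8), $\equiv$ is a congruence provided that two properties hold. First, if $[z,z']$ and $[z',z'']$ are null, so is $[z,z'']$. Second, if $[z,z']$ is null, so are $[z\vee w,z'\vee w]$ and $[z\wedge w,z'\wedge w]$ for every $w$.

Both follow from the identity
$$\rho(t)=\rho(t\vee z')+\rho(t\wedge z')-\rho(z').$$
For the first, take $t\in[z,z'']$; all three values on the right equal $\rho(z')$. For the second, take $t\in[z\vee w,z'\vee w]$. Then $t\vee z'=z'\vee w$ and $t\wedge z'\in[z,z']$, so $\rho(t)=\rho(z'\vee w)$. The case of meets is dual.

Finally, let $z\le z'$, and let $t$ lie between $z\vee(w\wedge z')$ and $(z\vee w)\wedge z'$. Then $t\vee w=z\vee w$ and $t\wedge w=z'\wedge w$, which determines $\rho(t)$. This interval is therefore null, and the modular law holds in the quotient. □

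**Proof of Lemma 3.** We use the classical encoding of multiplication by perspectivities, which goes back to von Staudt and von Neumann.

Fix an element $o$ of a modular lattice. Call $c$ an *axis* from $a$ to $a'$ if $a\wedge c=a'\wedge c=o$ and $a\vee c=a'\vee c$. By Dedekind's transposition principle,
$$[c](w):=(w\vee c)\wedge a'$$
is an isomorphism from $[o,a]$ to $[o,a']$. Its inverse is $w\mapsto(w\vee c)\wedge a$, and it satisfies $[c](w)\vee c=w\vee c$.

*The system.* Let $g_1,g_2$ and $h_1,h_2$ be free generators of the two factors of $G$. Let $\Sigma\subset G$ consist of $1$, these four generators, and the four products $g_ih_j$. Take variables $o,a_1,a_2,a_3,u$, and $\alpha_g,\beta_g,\gamma_g$ for $g\in\Sigma$. Put $\varphi_g:=[\alpha_1]^{-1}[\alpha_g]$. For a word $\eta$ in the generators and their inverses, let $\varphi_\eta$ be the corresponding composite, so that $\varphi_\eta(u)$ is a lattice term. Impose the following.

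1. For each $g\in\Sigma$, the elements $\alpha_g$, $\beta_g$, $\gamma_g$ are axes from $a_1$ to $a_2$, from $a_2$ to $a_3$, and from $a_1$ to $a_3$, respectively.
2. Whenever $g,h,gh\in\Sigma$, we have $\gamma_{gh}\le\alpha_h\vee\beta_g$ and $a_3\wedge(\alpha_h\vee\beta_g)=o$.
3. We have $o\le u\le a_1$, and $\varphi_\eta(u)=u$ for each $\eta$ in a fixed finite list of words generating $H$.
4. We have $u'=u\vee\varphi_\omega(u)$.

Introduce a new variable for every subterm. The system then consists of relations of the forms $v\le v'$, $v=v'\vee v''$ and $v=v'\wedge v''$. Each is a conjunction of conditions of the two permitted forms, with repeated variables allowed.

*Proof of (i).* Let $g,h,gh\in\Sigma$, let $c:=\alpha_h\vee\beta_g$, and take $w\in[o,a_1]$. Both $[\beta_g][\alpha_h](w)$ and $[\gamma_{gh}](w)$ lie in $[o,a_3]$, and the join of each with $c$ is $w\vee c$. Since $a_3\wedge c=o$, the modular law shows that both equal $(w\vee c)\wedge a_3$. Thus
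$$[\gamma_{gh}]=[\beta_g][\alpha_h].$$
In particular, $[\beta_g][\alpha_1]=[\gamma_g]=[\beta_1][\alpha_g]$ for every $g\in\Sigma$. Therefore
$$[\beta_1][\alpha_{gh}]=[\beta_g][\alpha_h]=[\beta_1][\alpha_g][\alpha_1]^{-1}[\alpha_h],$$
which says that $\varphi_{gh}=\varphi_g\varphi_h$.

Since $g_ih_j=h_jg_i$, each $\varphi_{g_i}$ commutes with each $\varphi_{h_j}$. So $\varphi$ defines an action of $G$ on $[o,a_1]$, and by the third requirement $H$ fixes $u$. If $\omega\in H$, it follows that $u'=u$.

*Proof of (ii).* Let $K$ be the field of rational functions over $\mathbb Q$ with one indeterminate $\tau_{gH}$ for each left coset of $H$. The group $G$ acts on $K$ by permuting the indeterminates. Free groups admit a linear order invariant under multiplication on both sides, and hence so does $G$.

By the Mal'cev–Neumann theorem (Lam, 2001, Theorem 14.21), the formal series $\sum_g k_g\,g$ with $k_g\in K$ and well-ordered support form a division ring $D$, under the rule $gkg^{-1}=g(k)$. With $\tau:=\tau_H$, we have $g\tau g^{-1}=\tau$ if and only if $g\in H$.

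View $D^6=D^2\oplus D^2\oplus D^2$ as a right vector space, and let $G$ act on $D^2$ by left multiplication. Let $o=0$, let $a_1,a_2,a_3$ be the three summands, and set
$$\alpha_g=\{(\xi,-g\xi,0)\},\qquad\beta_g=\{(0,\xi,-g\xi)\},\qquad\gamma_g=\{(\xi,0,-g\xi)\},$$
where $\xi$ ranges over $D^2$. The first two requirements hold by inspection, and $\varphi_g$ acts on the subspaces of $a_1$ as left multiplication by $g$.

Let $u$ be the line $(1,\tau)D$ in $a_1$. Then
$$gu=(g,g\tau)D=(1,g\tau g^{-1})D,$$
which equals $u$ exactly when $g\in H$. So the third requirement holds, and if $\omega\notin H$ then $u'=u+\omega u$ has dimension two. □

**Proof of Proposition 2.** Let $S$ be the set of $(x_1,x_2,a,b,\xi)$, with $a,b,\xi\in\{0,1\}^n$, such that $b\le\xi\le a$ and $(x_1,x_2,a_i,b_i)\in N$ for all $i$. This is a sublattice of a product of two-element chains. Define
$$\Gamma^*(x_1,x_2):=\operatorname{conv}\Big\{\big(a,\,b,\,-\textstyle\sum_i(a_i+b_i),\,y\big):(x_1,x_2,a,b,\xi)\in S,\ y\in\Gamma(\xi)\Big\}.$$
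At any prices, the revenue of $\Gamma^*$ is the maximum, over a section of $S$, of a linear function of $(a,b)$ plus the revenue of $\Gamma$ at $\xi$. By Topkis's theorem it is supermodular. If $(Z,\pi,f)$ represents $\Gamma$, we obtain a representation of $\Gamma^*$ by replacing $\xi$ with a plan $z$ over $\xi$, and $y$ with $f(z)$.

Conversely, take an exact representation of $\Gamma^*$. The sum of the first $2n+1$ outputs is supermodular and non-positive, so its zero set $L$ is a sublattice. On $L$ each of these outputs is modular, and together they agree with the first $2n+1$ coordinates of a point of $\Gamma^*$. Denote the first $2n$ of them by $a_i(z)$ and $b_i(z)$. They take values in $[0,1]$ and satisfy
$$b_i\le x_1,\qquad x_2\le a_i,\qquad b_i\le a_i,$$
where $(x_1,x_2)$ is the bundle used by $z$.

Let $W$ be the set of $z\in L$ over $10$ with $a(z)=b(z)\in\{0,1\}^n$. We claim that $W$ is a sublattice and that $a:W\to\{0,1\}^n$ is a homomorphism. Take $z,z'\in W$ and a coordinate $i$, which we drop from the notation. If $a(z)=a(z')$, modularity and the bounds $0$ and $1$ force both $a$ and $b$ to take this same value at $z\wedge z'$ and $z\vee z'$. So suppose that $a(z)=b(z)=0$ and $a(z')=b(z')=1$.

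Fix $w\in L$ over $01$. For any $t\in L$ over $10$, we have $a(t\vee w)=a(w)=1$, and hence $a(t\wedge w)=a(t)$. We also have $b(t\wedge w)=0$. Applying modularity to the pair $z'$ and $z\wedge w$ now gives
$$a\big(z'\vee(z\wedge w)\big)=1-a(z\wedge z'),\qquad b\big(z'\vee(z\wedge w)\big)=1 .$$
Since $b\le a$, we obtain $a(z\wedge z')=0$ and then $b(z\wedge z')=0$. By modularity, both equal $1$ at $z\vee z'$. This proves the claim.

Finally, for $\xi\in\{0,1\}^n$, the pair $(\xi,\xi)$ is a vertex of $[0,1]^{2n}$. So the points of $\Gamma^*(10)$ with $a=b=\xi$ have last $d$ coordinates ranging exactly over $\Gamma(\xi)$. By exactness, the last $d$ outputs of the plans $z\in W$ with $a(z)=\xi$ range over $\Gamma^\downarrow(\xi)$. Hence $W$, the homomorphism $a$, and these outputs represent $\Gamma$. □

## References

Chen, X., D. Z. Long, and J. Qi (2021): "Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures," *Operations Research*, 69(1), 1–12.

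Dziewulski, P., and J. K.-H. Quah (2017): "Supermodular value functions and supermodular correspondences," Discussion Paper 795, Department of Economics, University of Oxford.

——— (2024): "Comparative statics with linear objectives: Normality, complementarity, and ranking multi-prior beliefs," *Econometrica*, 92(1), 167–200.

Grätzer, G. (1998): *General Lattice Theory*. Birkhäuser, 2nd edn.

Herrmann, C., Y. Tsukamoto, and M. Ziegler (2016): "On the consistency problem for modular lattices and related structures," arXiv:1607.03315.

Hutchinson, G. (1973): "Recursively unsolvable word problems of modular lattices and diagram-chasing," *Journal of Algebra*, 26, 385–399.

Kühne, L., R. Pendavingh, and G. Yashfe (2023): "Von Staudt constructions for skew-linear and multilinear matroids," *Combinatorial Theory*, 3(1); arXiv:2012.07361.

Lam, T. Y. (2001): *A First Course in Noncommutative Rings*. Springer, 2nd edn.

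Lipshitz, L. (1974): "The undecidability of the word problems for projective geometries and modular lattices," *Transactions of the American Mathematical Society*, 193, 171–180.

Long, D. Z., J. Qi, and A. Zhang (2024): "Supermodularity in two-stage distributionally robust optimization," *Management Science*, 70(3), 1394–1409.

Macintyre, A. (1973): "The word problem for division rings," *Journal of Symbolic Logic*, 38(3), 428–436.

Mihailova, K. A. (1958): "The occurrence problem for direct products of groups," *Doklady Akademii Nauk SSSR*, 119, 1103–1105.

Rothschild, M., and J. E. Stiglitz (1970): "Increasing risk: I. A definition," *Journal of Economic Theory*, 2(3), 225–243.

Topkis, D. M. (1978): "Minimizing a submodular function on a lattice," *Operations Research*, 26(2), 305–321.

Živný, S., D. A. Cohen, and P. G. Jeavons (2009): "The expressive power of binary submodular functions," *Discrete Applied Mathematics*, 157(15), 3347–3358.
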